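# Limits of Network-Independent Tuning for Grid-Forming (λ−ω) Virtual Oscillator Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the gains of the decentralized (λ−ω) virtual oscillator control (VOC) of Jouini, Tegling and Sun can be chosen without knowing the network. Gains are common to all converters and normalized by the load conductance, and angle errors are principal values.

For every angle gain $\alpha$ and amplitude gain $\gamma$, we construct an RLC network with an exponentially stable steady state in which one converter is almost switched off. For fixed $\alpha/\gamma$ and $\gamma\ge1$, the network has $e^{O(\gamma)}$ converters. In this regime, almost global stability on all networks of up to $n$ converters therefore requires gains of order at least $\log n$. The construction uses parallel lines, unequal setpoints and a large normalized nominal frequency.

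If $\gamma$ is instead taken large depending on the network and setpoint, the angle gain need not grow. Its worst-case threshold is then an explicit constant $\sigma\approx0.4142$, and complete graphs with equal setpoints show that this constant is sharp.

## I. INTRODUCTION

A converter is usually tuned before the grid it will join is known in detail. One would like a single tuning that brings any such grid to its operating point from almost every initial state. Controllers that regulate the angle against a common clock are natural candidates, since each converter can find its target without help from its neighbors. It is plausible that high gains simply overpower a passive network of bounded impedance. This paper shows that they do not.

*a) Literature:* Jouini, Tegling and Sun [1] introduced (λ−ω) VOC. They state almost global stability of a reduced model for small angle gains, under conditions that depend on the network. For dispatchable VOC, almost global stability is proved in [2], [3], also under network-dependent conditions.

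Later work gives decentralized large-signal conditions, for hybrid angle control in [4], [5] and for grid-connected dispatchable VOC in [6]. Angle feedback also yields size-independent performance in a linearized model [7]. The stability conditions in these works are sufficient conditions.

The closest negative results we know are the scale fragilities of consensus [8] and the converse theorem of Pates and Mallada [9]. They concern linear instability of the desired state. The obstruction found here is a second attractor, and it occurs even for gains that make the desired state locally stable on every network.

Our construction borrows two classical ideas. Kahan [10], [11] showed that a non-Hermitian perturbation can move the eigenvalues of a Hermitian matrix by logarithmically more than its norm. Darlington [12] realized passive impedances by lossless networks terminated in resistors.

*b) Contributions:* First, we prove that no pair of gains is almost globally stabilizing for all networks and setpoints, with a logarithmic lower bound at fixed gain ratio (Theorem IV.1). The task is to reproduce Kahan's effect with a reciprocal circuit, while the same circuit holds every converter at the state this effect requires. Second, we determine the exact worst-case threshold of the angle gain under sufficiently fast amplitude regulation (Theorem IV.2). Both results include the capacitor and line dynamics.

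Section II gives the model and the objective. Section III studies converters held away from their setpoints. Section IV states both theorems and proves the first. Section V gives the extremal example for the second, whose sufficiency part is proved in the Appendix.

*c) Notation:* We identify $\mathbb R^2$ with $\mathbb C$ and write $j^2=-1$ and $\langle x,y\rangle=\operatorname{Re}(\bar x^\top y)$. A complex matrix is *symmetric* if $Z=Z^\top$. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. A *sink* is an equilibrium near which the vector field is smooth and at which the Jacobian is Hurwitz. Sinks attract open sets and persist under $C^1$-small perturbations.

## II. CONTROL OBJECTIVES

### A. Network model

As in [1], each of $n$ converters injects a current $u_k$ into a capacitance $C$ and a load conductance $G$. The buses are joined by identical RL lines with incidence matrix $\mathcal B$. We allow parallel lines.

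Replacing $t$ by $t/G$ and $v$ by $Gv$ sets $G=1$. From now on, the gains $\alpha,\gamma$ and the nominal frequency $\omega^*$ stand for their physical values multiplied by $G$. In the rotating frame,

$$
\begin{aligned}
C\dot v&=-(1+jB)v-\mathcal B i+u,\\
L_O\dot i&=-(R_O+jX)i+\mathcal B^\top v,
\end{aligned}\tag{1}
$$

where $B=\omega^*C$ and $X=\omega^*L_O$. A *network* consists of the graph and the positive numbers $C,L_O,R_O,\omega^*$. Its admittance matrix is

$$L=(1+jB)I+(R_O+jX)^{-1}\mathcal B\mathcal B^\top .$$

### B. Control objectives

A *setpoint* is a vector $u^*$ such that no entry of $u^*$ or of $v^*=L^{-1}u^*$ vanishes. Let $x^*=(u^*,v^*,i^*)$ be the associated steady state, and let tildes denote deviations from it. The energy $\mathcal H=\frac C2|\tilde v|^2+\frac{L_O}2|\tilde i|^2$ satisfies

$$\dot{\mathcal H}=\langle\tilde v,\tilde u\rangle-|\tilde v|^2-R_O|\tilde i|^2.\tag{2}$$

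The objective is that $x^*$ be *almost globally asymptotically stable* (AGAS). This means that it is asymptotically stable and attracts all solutions starting outside a set of measure zero.

## III. GRID-FORMING (λ−ω) VOC

### A. Control law

Write $u_k=u_k^*\rho_ke^{j\delta_k}$ with $\rho_k\ge0$ and $\delta_k\in(-\pi,\pi]$. The controller of [1, Sec. III], with common gains $\alpha,\gamma>0$, is

$$\dot u_k=F_k(u_k)-\Pi_kv_k,\qquad F_k(u_k)=\big(\gamma(1-\rho_k)-j\alpha\delta_k\big)u_k.\tag{3}$$

Here $\Pi_k$ is the orthogonal projector onto the real line perpendicular to $v_k^*$. The field jumps on the *cut*, where some $u_k$ is a nonpositive multiple of $u_k^*$. We use Filippov solutions [13], so that $\delta_k$ may take any value in $[-\pi,\pi]$ there.

We also use the static model

$$\dot u=F(u)-\Pi Z(u-u^*),\qquad \Pi=\operatorname{diag}(\Pi_k).\tag{4}$$

For $Z=L^{-1}$ it is (1), (3) with the network at steady state. At first we allow $Z$ to be any matrix and each $\Pi_k$ to be any rank-one orthogonal projector.

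### B. Converters away from their setpoints

In this subsection $\gamma=1$ and $\alpha=a$. Constants $c$ depend only on $a$ and may change from line to line. For $\rho\in[0,1]$ and $\delta\in[\pi/2,\pi]$, put

$$\Lambda=1-\rho-ja\delta,\qquad \nu=\Lambda/|\Lambda|,\qquad b=\rho-e^{-j\delta},$$

$$A=\begin{bmatrix}1-2\rho&a\delta\\-a\delta&1-\rho-a\end{bmatrix},\qquad 
\beta(s)=\operatorname{adj}(sI-A)\nu=(s-\operatorname{tr}A)\nu+A\nu .$$

Polynomial identities below are written for real $s$. Given pairs $(\rho_k,\delta_k)$ and a complex matrix $M$, define the real matrices

$$
\begin{aligned}
N&=\operatorname{diag}(\rho_k|\Lambda_k|)-\big[\langle\nu_k,M_{kl}b_l\rangle\big]_{k,l},\\
P(s)&=\operatorname{diag}\big(\det(sI-A_k)\big)+\big[\langle\nu_k,M_{kl}\beta_l(s)\rangle\big]_{k,l}.
\end{aligned}\tag{5}
$$

**Lemma III.1.** *Let $\rho_k>0$, $\delta_k<\pi$, $t_k\in\mathbb C\setminus\{0\}$ and $r_k\in\mathbb R\setminus\{0\}$. Set*

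$$u_k^*=r_kt_ke^{-j\delta_k},\qquad \hat u_k=r_kt_k\rho_k,\qquad Z_{kl}=t_kM_{kl}/t_l,$$

*and let $\Pi_k$ project onto $\mathbb R\,t_k\nu_k$. Then $\hat u$ is an equilibrium of (4) if and only if $Nr=0$. The Jacobian at $\hat u$ does not depend on $r$ and has characteristic polynomial $\det P(s)$.*

*Proof.* We have $\hat u_k-u_k^*=r_kt_kb_k$ and $F_k(\hat u_k)=t_k\nu_k\rho_k|\Lambda_k|r_k$. So the $k$th component of the field at $\hat u$ is $t_k\nu_k(Nr)_k$.

Put $u_k=\hat u_k+t_k\xi_k$. In these coordinates the differential of $F_k$ is $\xi\mapsto\Lambda_k\xi-\rho_k\operatorname{Re}\xi-ja\operatorname{Im}\xi=A_k\xi$. The linearization is therefore

$$\dot\xi_k=A_k\xi_k-\nu_k\sum_l\langle\nu_k,M_{kl}\xi_l\rangle .$$

The matrix determinant lemma gives its characteristic polynomial as $\det P(s)$. ∎

Fix a small $\varepsilon>0$. A *design* is a triple $(\rho,\delta,h)\in[0,1]\times(\frac\pi2,\pi)\times[-\frac14,\frac14]$, with self-impedance $M_{kk}=z=\varepsilon(1+jh)$. Its diagonal entries in (5) are

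$$\kappa=\rho|\Lambda|-\langle\nu,zb\rangle,\qquad q(s)=\det(sI-A)+\langle\nu,z\beta(s)\rangle .$$

The next result joins a switched-off converter to a stable one by a polygonal path of polynomials.

**Proposition III.2.** *There is an integer $J=J(a)$ such that, for all small $\varepsilon$, there are real monic quadratics $q_0,\dots,q_J$ with the following properties. Write $\Delta_i=q_i-q_{i-1}$.*

1. *$q_J$ is Hurwitz.*
2. *For each $i\ge1$ and $d\in[0,2]$, some design has $q=q_{i-1}+d\Delta_i$ and $\kappa\ge\varepsilon/8$.*
3. *There is a continuous path of designs with $\rho=0$ and $q=q_0$ that starts with $\kappa\le-\varepsilon/8$ and ends with $\kappa\ge\varepsilon/8$.*
4. *For each design and each $i$, there is a unique $\mu\in\mathbb C$ with $\operatorname{Re}(\mu\beta(s))\equiv\Delta_i(s)$. It depends continuously on the design, and $0<|\mu|\le c$.*

*Proof.* Choose $\delta_0\in(\pi/2,\pi)$ with $\cos\delta_0+a\delta_0\sin\delta_0=0$. At $(\rho,\delta)=(0,\delta_0)$ we have $\nu e^{j\delta_0}=j$. Hence $b=j\nu$ and $\kappa=\varepsilon h$ there. By smoothness,

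$$\big|\kappa-\rho|\Lambda|-\varepsilon h\big|\le c\,\varepsilon\,(\rho+|\delta-\delta_0|).\tag{6}$$

Next, for a smooth function $g$ independent of $\varepsilon$,

$$q(s)=s^2+(3\rho-2+a+\varepsilon)s+(1-2\rho)(1-\rho-a)+a^2\delta^2+\varepsilon g(\rho,\delta,h).$$

Let $f_\rho$ be the polynomial of the design $(\rho,\delta_0,0)$. For small $\varepsilon$, the constant coefficient of $q$ has $\delta$-derivative at least $a^2$. So for any $\rho,h$ and any small real number $e$, there is a unique $\delta$, continuous in these data, with

$$q=f_\rho+e,\qquad |\delta-\delta_0|\le c(|e|+\varepsilon).\tag{7}$$

At $(1,\delta_0)$ the matrix $A$ has negative definite symmetric part. Fix $\bar\rho\in(0,1)$ such that $A$ is Hurwitz at $(\bar\rho,\delta_0)$, and set $q_i=f_{i\bar\rho/J}$. This gives 1) for small $\varepsilon$.

For 2), let $\rho=(i-1+d)\bar\rho/J$, which is at most 1 if $J$ is large. The linear coefficient of $f_\rho$ is affine in $\rho$. The error formula for linear interpolation therefore gives

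$$q_{i-1}+d\Delta_i=f_\rho+e,\qquad |e|\le c\,d\,|d-1|/J^2\le c\rho/J .$$

Fix $J$ so large that (7) applies, and take $h=1/4$. Since $|\Lambda|\ge a$, (6) and (7) yield

$$\kappa\ge a\rho+\varepsilon/4-c\varepsilon(\rho+\varepsilon)\ge\varepsilon/8$$

for small $\varepsilon$.

For 3), apply (7) with $\rho=e=0$ and let $h$ run through $[-\frac14,\frac14]$. By (6), $\kappa=\varepsilon h+O(\varepsilon^2)$.

For 4), use $|\Lambda|^2\ge2a\delta(1-\rho)$ to obtain

$$\langle j\nu,A\nu\rangle=-a\delta\Big(1+\frac{(1-\rho)(\rho-a)}{|\Lambda|^2}\Big)\le-a\big(\delta-\tfrac12\big)<-a .$$

Thus the two coefficients of $\beta$ form a uniformly well-conditioned basis of $\mathbb R^2$. The polynomial $\Delta_i$ has degree one, with bounded coefficients and leading coefficient $3\bar\rho/J\neq0$. The claim follows. ∎

## IV. STABILITY ANALYSIS

Our main result rules out a network-independent tuning.

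**Theorem IV.1.** *For all $\alpha,\gamma>0$ and $\varrho\in(0,1)$, there are a network and a setpoint for which (1), (3) has a sink with $0<|\hat u_1|<\varrho|u_1^*|$. In particular, $x^*$ is not AGAS.*

*If $\gamma\ge1$, the network can be chosen with at most $e^{c\gamma}$ converters, where $c$ depends only on $\alpha/\gamma$. Hence gains with $\gamma\ge1$ that give AGAS for all setpoints on all networks with at most $n$ converters satisfy $\gamma>c^{-1}\log n$.*

The second result shows what remains possible. Define

$$\Omega(\delta)=2\sin\frac\delta2\,\cos^3\Big(\frac\pi3-\frac\delta6\Big),\qquad \sigma=\max_{0<\delta\le\pi}\frac{\Omega(\delta)}\delta\approx0.4142 .$$

**Theorem IV.2.**

*(a) If $\alpha>\sigma$, then for every network and setpoint there is a $\gamma_0$ such that $x^*$ is AGAS for (1), (3) whenever $\gamma\ge\gamma_0$.*

*(b) If $0<\alpha<\sigma$, there is a $c>0$ with the following property. For every large $n$, some network on the simple complete graph with $n$ nodes, with $u^*=\mathbf 1$, has at least $2^{cn}$ sinks for all sufficiently large $\gamma$.*

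We prove Theorem IV.1 in three steps.

- **Step 1:** Choose a weak symmetric coupling that makes $\det P$ Hurwitz, although one converter has $\rho=0$.
- **Step 2:** Choose the setpoints so that this state is an equilibrium of (4).
- **Step 3:** Realize the coupling and the projectors by a network (1).

The first two steps establish the following statement.

**Proposition IV.3.** *Let $\gamma=1$, $\alpha=a$ and $\varrho\in(0,1)$. For all $0<\varepsilon\le\varepsilon_0(a)$, there is a system (4) with $p\le e^{c(a)/\varepsilon}$ converters, $Z=Z^\top$ and $\|Z-\varepsilon I\|<\varepsilon/2$, which has a sink with $0<|\hat u_1|<\varrho|u_1^*|$.*

### a) Step 1

We use the classical triangular example behind the logarithm in [10], [11], and record a symmetry that it has.

**Lemma IV.4.** *For each $m\ge2$ there is a real $m\times m$ matrix $T=\operatorname{diag}(d_k)+K$ whose only eigenvalue is 1, with $d_1=0$, $d_k\in[0,2]$ and $\|K\|\le\pi/\log m$. Moreover, $K^\top=-K=\Sigma K\Sigma$ for a diagonal matrix $\Sigma$ of signs.*

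*Proof.* Let $U_{kl}=1/(l-k)$ for $l>k$, and $U_{kl}=0$ otherwise. Put $S=U+U^\top$ and $W=U-U^\top$. Hilbert's inequality gives $\|W\|\le\pi$. The matrix $S$ is nonnegative with row sums at least $\log m$, so $\lambda=\|S\|$ is an eigenvalue of $S$ and $\lambda\ge\log m$.

The only eigenvalue of $I-2U/\lambda=(I-S/\lambda)-W/\lambda$ is 1. The permutation that reverses the indices commutes with $S$ and anticommutes with $W$. Pass to a real orthonormal basis of common eigenvectors of $S$ and this permutation, beginning with one for $\lambda$. ∎

Define polynomial matrices by $P_0=[q_0]$ and

$$P_i=e_1e_1^\top\otimes(P_{i-1}-q_{i-1}I)+(q_{i-1}I_m+\Delta_iT)\otimes I,\qquad 1\le i\le J.\tag{8}$$

Suppose that $P_{i-1}(s)-q_{i-1}(s)I$ is nilpotent. Triangularizing it shows that $P_i(s)$ has the same eigenvalues as $q_{i-1}(s)I+\Delta_i(s)T$. Its only eigenvalue is therefore $q_i(s)$. By induction, with $p=m^J$,

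$$\det P_J=q_J^{\,p},$$

and this polynomial is Hurwitz.

We now realize $P_J$ as the matrix $P$ in (5). Since $T_{11}=0$, the leading block of $P_i$ is $P_{i-1}$. Thus stage $i$ attaches $m-1$ new converters to each existing one. Call these $m$ converters a *group*. The groups of one stage are disjoint. Within a group the off-diagonal entries are those of $\Delta_iK$, and the new diagonal entries are $q_{i-1}+d_k\Delta_i$.

Give converter 1 a design from Proposition III.2(3), and give the others designs from Proposition III.2(2). Within each group of stage $i$, set

$$M_{kl}=\nu_kK_{kl}\mu_l\quad(k\neq l),\qquad\text{where }\operatorname{Re}(\mu_l\beta_l)=\Delta_i .$$

Set all other off-diagonal entries of $M$ to zero. Then $P=P_J$.

To make $Z$ symmetric, start from $t_1=1$ and proceed stage by stage. In each group, choose $w_k$ with $w_k^2=\nu_k\mu_k$ and put

$$t_k=\tau\,\Sigma_{kk}^{1/2}\,w_k/\nu_k .$$

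The constant $\tau\ne0$ is chosen to preserve the value already assigned to the group's one old converter. Within the group,

$$Z_{kl}=w_kw_l\,(\Sigma^{1/2}K\Sigma^{-1/2})_{kl}\qquad(k\ne l),$$

which is symmetric because $K^\top=\Sigma K\Sigma$.

A group contributes $-K\operatorname{diag}(\operatorname{Re}(\mu_lb_l))$ to $N$. So each stage contributes a matrix of norm at most $c\|K\|$ to each of $Z$ and $N$. Their off-diagonal parts thus have norm at most $cJ/\log m$.

Choose $m$ with $\log m=O(1/\varepsilon)$ so that this bound is less than $\varepsilon/8$. Then $p\le e^{c/\varepsilon}$ and $\|Z-\varepsilon I\|<3\varepsilon/8$. These estimates hold uniformly along the path of designs for converter 1.

### b) Step 2

Move converter 1 along that path. The matrix $P$ stays fixed and $N$ varies continuously. At both ends, every diagonal entry of $N$ has modulus at least $\varepsilon/8$, which exceeds the norm of the off-diagonal part. At the ends, $\det N$ therefore has the sign of $\prod_k\kappa_k$. These two signs differ, so at some point of the path $Nr=0$ for a real vector $r\ne0$.

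Lemma III.1 requires all $\rho_k$ and $r_k$ to be nonzero. Replace each one that vanishes by a small $\eta>0$. Keep $\delta_k$, $t_k$ and $M$, and define $u^*,\hat u,\Pi$ as in that lemma. Put

$$x=\hat u-u^*,\qquad y=F(\hat u)-\Pi Zx .$$

Then $y=\Pi y$, and $y\to0$ as $\eta\to0$. The vector $x$ stays away from zero because $r\neq0$ and $|b_k|\ge1$. The symmetric matrix

$$Z'=\frac{y\bar x^\top+\bar xy^\top}{|x|^2}-\frac{x^\top y}{|x|^4}\,\bar x\bar x^\top$$

satisfies $Z'x=y$ and tends to zero.

With $Z+Z'$ in place of $Z$, the point $\hat u$ is an exact equilibrium. Its characteristic polynomial tends to $q_J^{\,p}$, so it is a sink for small $\eta$. Finally, $|\hat u_1|=\eta|u_1^*|$. This proves Proposition IV.3. ∎

### c) Step 3

We use a standard consequence of the implicit function theorem and two-time-scale theory [14, Ch. 2].

**Lemma IV.5.** *Let $f,g$ be smooth near a common zero $(x_0,y_0,0)$ at which $g_y$ and $f_x-f_yg_y^{-1}g_x$ are Hurwitz. For small $\eta>0$, the system $\dot x=f(x,y,\eta)$, $\eta\dot y=g(x,y,\eta)$ has a sink, which tends to $(x_0,y_0)$ as $\eta\to0$.*

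Given $\alpha$ and $\gamma$, apply Proposition IV.3 with $a=\alpha/\gamma$ and $\varepsilon=\min\{\varepsilon_0,1/(2\gamma)\}$. Multiply the field by $\gamma$. This gives a sink of (4) with gains $\alpha,\gamma$ and

$$Z=Z^\top,\qquad\|Z-\zeta I\|<\zeta/2,\qquad\zeta=\gamma\varepsilon\le\tfrac12.\tag{9}$$

We make four modifications, fixing the parameters of each before starting the next. Each moves $\hat u_1$ arbitrarily little.

*1) The projectors.* Choose $0\ne v_k^\circ\in\ker\Pi_k$. Add a converter 0 with

$$u_0^*=1/\eta,\qquad Z_{00}=\zeta,\qquad Z_{k0}=Z_{0k}=\eta\big(v_k^\circ-(Zu^*)_k\big),$$

where $Zu^*$ refers to the old system. The voltage setpoint at each old bus is now $v_k^\circ$, so $\Pi_k$ is the projector prescribed in (3). Give converter 0 its prescribed projector as well.

In deviation variables, the field converges locally in $C^1$ as $\eta\to0$. The limit consists of the old system and the decoupled stable equation

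$$\dot{\tilde u}_0=-\gamma\operatorname{Re}\tilde u_0-j(\alpha+\zeta)\operatorname{Im}\tilde u_0 .$$

The sink and (9) therefore persist for small $\eta$. From now on, $p$ includes this converter.

*2) The lines.* Take $n=\lceil c_0p/\zeta\rceil\ge2p+2$ buses, with $c_0$ a large absolute constant. Let $E\in\mathbb R^{n\times p}$ embed the first $p$ coordinates, and call the other buses *idle*. For now, they inject no current. Put

$$Q=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad\Gamma=E^\top QE,\qquad Z_1=\Gamma^{-1/2}\Big(Z-\frac{\mathbf 1\mathbf 1^\top}{n(1+jB)}\Big)\Gamma^{-1/2}.$$

We have $\|Z_1-Z\|=O(p/n)$ uniformly in $B>0$. Hence $\|Z_1-\frac12I\|\le\frac12-\frac\zeta4$. It follows that $\|Z_1^{-1}\|\le4/\zeta$ and that the Hermitian part of $Z_1^{-1}$ exceeds $I$. Since $Z_1$ is symmetric,

$$Z_1^{-1}=I+\Theta^2+jH_1$$

with real symmetric matrices $H_1$ and $\Theta\succ0$, both bounded uniformly in $B$.

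The matrix $V_1=QE\Gamma^{-1/2}$ is an isometry. Let $V_2\in\mathbb R^{n\times p}$ be any isometry whose range is orthogonal to $\mathbf 1$ and to the range of $E$. Set

$$H=V_1H_1V_1^\top+V_1\Theta V_2^\top+V_2\Theta V_1^\top,\qquad\mathcal L=BQ-H .$$

Then $\mathcal L\mathbf 1=0$. For large $B$, independently of $V_2$, all off-diagonal entries $-B/n-H_{kl}$ are negative. So $\mathcal L$ is a weighted Laplacian.

Lossless inductive lines with these weights give the admittance matrix

$$(1+jB)I-j\mathcal L=I+jH+jB(I-Q).$$

Substitution shows that the injection $Eu$ produces the voltage

$$v=V_1y-jV_2\Theta y+\frac{\mathbf 1^\top u}{n(1+jB)}\mathbf 1,\qquad y=Z_1\Gamma^{1/2}u.\tag{10}$$

In particular, $E^\top v=Zu$ exactly.

Let $v^*,\hat v$ be the voltages for $u^*,\hat u$. We claim that $V_2$ can be chosen so that

$$\operatorname{Im}\big(\overline{v_k^*}\,\hat v_k\big)\ne0\quad\text{at every idle bus }k.\tag{11}$$

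By (10), this expression is a polynomial of degree at most two in the $k$th row $o^\top$ of $V_2$. Its quadratic part, evaluated at $o=\Theta^{-1}\Gamma^{1/2}e_1$, equals $\operatorname{Im}(\overline{v_1^*}\hat v_1)+O(1/B)$. This is nonzero for large $B$, because $\Pi_1\hat v_1=F_1(\hat u_1)\ne0$.

Now choose $V_2$ uniformly at random. Its range lies in a space of dimension $n-p-1>p$, so each idle row has a density. Hence (11) holds almost surely.

Finally, take $R_O=1$ and place $\lfloor-X\mathcal L_{kl}\rfloor$ identical lines between buses $k$ and $l$. As $X\to\infty$, the admittance matrix tends to the lossless one. The sink and (11) persist for large $X$.

*3) Converters at the idle buses.* At each idle bus, install a converter with $|u_k^*|=\eta^2$, and write $u_k=\eta\chi_k$. Equation (3) becomes

$$\eta\dot\chi_k=-\gamma|\chi_k|\chi_k-\Pi_kv_k+\eta(\gamma-j\alpha\delta_k)\chi_k .$$

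All projectors depend smoothly on $\eta$, since no $v_k^*$ vanishes. At $\eta=0$ the voltages do not depend on $\chi$.

By (11), the equation $\gamma|\chi_k|\chi_k=-\Pi_k\hat v_k$ has a nonzero solution. Give $u_k^*$ the argument of this solution, which places it away from the cut. The Jacobian of $-\gamma|\chi_k|\chi_k$ is negative definite there. Lemma IV.5 yields a sink of (4) with $Z=L^{-1}$ and a converter at every bus.

*4) The network dynamics.* Keep $B,X,R_O$ fixed, and put $C=B/\omega^*$ and $L_O=X/\omega^*$. The unforced system (1) is Hurwitz by (2). Lemma IV.5 with $\eta=1/\omega^*$ gives a sink of (1), (3) for all large $\omega^*$.

If $\gamma\ge1$, then $1/\varepsilon\le c\gamma$ and $1/\zeta\le c$. Hence $n\le e^{c\gamma}$, which completes the proof of Theorem IV.1. ∎

**Remark 1.**

1. The obstruction cannot be detected by linearizing at $x^*$. Part c) of the Appendix shows that $x^*$ is locally exponentially stable on every network once $\alpha>\sigma$ and $\gamma>14/(1-\sigma/\alpha)$.
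2. Theorem IV.1 is a worst-case statement. The example has large capacitive susceptance, nearly lossless lines, widely spread setpoints and large $\omega^*$. We give no lower bound on the size of the basin. A certificate valid for all network sizes must exclude such examples by additional assumptions.
3. The analysis in [1, Sec. IV] replaces the local projectors of the controller by a single network-wide projector. Our theorems concern the local ones. The two agree for $n=1$, where (4) gives $\dot\delta=-\alpha\delta-\cos\varphi\sin\delta\cos(\delta+\varphi)$ with $\tan\varphi=B$. For fixed $\gamma$ and small $\alpha$, that model has a sink at $\delta=\pi-\alpha\pi/\cos^2\varphi+O(\alpha^2)$ and $\rho=1+O(\alpha)$. Thus, with either projector, a sufficiently small angle gain prevents AGAS of the prescribed operating point in this model.

## V. AN EXTREMAL EXAMPLE

We now prove Theorem IV.2(b). The logarithmic derivative of $\Omega(d)/d$ is

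$$\tfrac12\cot\tfrac d2-\tfrac1d+\tfrac12\tan\big(\tfrac\pi3-\tfrac d6\big).$$

It is strictly decreasing, positive at $4\pi/5$, and equal to $\frac1{2\sqrt3}-\frac1\pi<0$ at $\pi$. The maximizer $d_\star\approx3.03$ therefore lies in $(4\pi/5,\pi)$. Put

$$\psi=\frac\pi3-\frac{d_\star}6,\qquad\varphi=d_\star+\psi-\pi .$$

Both angles are positive, and $\varphi+\psi<\pi/3$. Numerically, $\psi\approx31^\circ$ and $\varphi\approx24.5^\circ$. Define

$$g(d)=2\sin\tfrac d2\,\cos(\pi-d+\varphi)\,\cos\big(\tfrac d2-\varphi-\psi\big).$$

The three angles $\psi$, $\pi-d+\varphi$ and $d/2-\varphi-\psi$ sum to $\pi-d/2$, and they coincide at $d=d_\star$. Concavity of $\log\cos$ gives $g(d)\cos\psi\le\Omega(d)\le\sigma d$ near $d_\star$, with equality at $d_\star$.

So the nonconstant analytic function $g(d)/d$ has a local maximum at $d_\star$. Since $\alpha<\sigma$, we can fix $d\in(d_\star,\pi)$ with

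$$(g(d)/d)'<0,\qquad g(d)\cos\psi>\alpha d .$$

Set

$$z=\frac{\alpha d}{g(d)}e^{j\psi},\qquad Y=1+j\tan\varphi,\qquad y=z^{-1}-Y .$$

Then $\operatorname{Re}y>0>\operatorname{Im}y$. Take the complete graph with $B=\tan\varphi$, $R_O+jX=n/y$ and $u^*=\mathbf 1$. For this network,

$$L^{-1}=zI+(Y^{-1}-z)\tfrac1n\mathbf 1\mathbf 1^\top,\qquad v^*=Y^{-1}\mathbf 1 .$$

First hold all $\rho_k$ at 1 and the network at steady state. With $b_k=e^{j\delta_k}-1$, the angles obey

$$\dot\delta_k=-\alpha\delta_k-\cos(\delta_k+\varphi)\operatorname{Im}\Big(e^{j\varphi}\Big[zb_k+\frac{Y^{-1}-z}n\sum_lb_l\Big]\Big).\tag{12}$$

Consider states in which a fraction $f$ of the converters share one angle and the others share a second angle. The two equilibrium equations depend smoothly on $f$, and on $n$ only through $f$. At $f=0$ they have the solution $(-d,0)$, because $|z|g(d)=\alpha d$. Their Jacobian there is triangular, with diagonal entries

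$$-\alpha+|z|g'(d)<0,\qquad-\alpha-\cos^2\varphi<0 .$$

The remaining eigenvectors of (12) are perturbations with zero sum inside one cluster. Their eigenvalues at $f=0$ are

$$-\alpha+|z|g'(d)<0,\qquad-\alpha-|z|\cos\varphi\cos(\varphi+\psi)<0 .$$

Hence there is an $f_0>0$, independent of $n$, such that every nonempty set of at most $f_0n$ converters gives a distinct sink of (12). There are at least $2^{\lfloor f_0n\rfloor}-1$ of them.

Apply Lemma IV.5 with $\eta=1/\omega^*$ to restore the network dynamics, and fix $\omega^*$. Then apply it with $\eta=1/\gamma$ to restore the amplitudes, which satisfy $\eta\dot\rho_k=\rho_k(1-\rho_k)+O(\eta)$. All these sinks persist for large $\gamma$. ∎

## VI. CONCLUSION

No choice of common gains makes (λ−ω) VOC almost globally stable for all networks and setpoints. At a fixed gain ratio, with $\gamma\ge1$, the gains must grow at least logarithmically with the number of converters. When the amplitude gain is taken large for the given network and setpoint, the worst-case threshold of the angle gain is exactly $\sigma/G$ in physical units.

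We have not determined whether the logarithmic order is sharp. It also remains open whether the first obstruction persists when all current setpoints have the same magnitude.

## APPENDIX

*Proof of Theorem IV.2(a).* Fix the network, the setpoint and $\alpha>\sigma$.

*a) Null sets.* Let $u,u'\in\mathbb C$ have angle errors $\delta,\delta'$ relative to the same setpoint. Since $x\sin x\le2(1-\cos x)$ for $|x|\le2\pi$,

$$\langle u-u',-j\delta u+j\delta'u'\rangle=-|u||u'|(\delta-\delta')\sin(\delta-\delta')\ge-|u-u'|^2.\tag{13}$$

The left side is affine in $\delta$ and $\delta'$, so the lower bound extends to Filippov values.

All other terms of the field are locally Lipschitz. Two solutions in a bounded set therefore satisfy $|x(0)-x'(0)|\le e^{ct}|x(t)-x'(t)|$. Lipschitz maps preserve null sets. So the initial states from which some solution lies in a given null set at a given time form a null set.

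Apply this to the cut and use Fubini's theorem. The sets involved are countable unions of compact sets, because uniform limits of solutions are solutions. We conclude that, for almost every initial state, every solution avoids the cut at almost all times.

*b) Ultimate bounds.* Let $e_k=\max\{|u_k|-|u_k^*|,0\}$. Then $|\tilde u|\le|e|+2|u^*|$ and $e_k\dot e_k\le-\gamma e_k^2+e_k|\tilde v_k|$. For $\gamma\ge5$, (2) and Young's inequality give

$$\tfrac{d}{dt}\big(\mathcal H+\tfrac12|e|^2\big)\le-|e|^2-\tfrac12|\tilde v|^2-R_O|\tilde i|^2+4|u^*|^2 .$$

So solutions are bounded, and $(v,i)$ eventually stays in a closed ball that does not depend on $\gamma$. From then on, $|\dot\rho_k-\gamma\rho_k(1-\rho_k)|$ is bounded independently of $\gamma$.

For large $\gamma$, the amplitude $\rho_k$ thus increases at a uniform rate on $[\frac18,\frac78]$ and decreases at a uniform rate on $[\frac98,\infty)$. Every solution eventually stays in one of the compact sets

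$$\mathcal D_S=\big\{\rho_k\le\tfrac18\ (k\in S),\ \ |\rho_k-1|\le\tfrac18\ (k\notin S),\ \ (v,i)\text{ in the ball}\big\},$$

where $S\subseteq\{1,\dots,n\}$.

*c) The case $S=\emptyset$.* Let $\psi=\pi/3-|\delta|/6$. Define the even function $\Phi$ on $[-\pi,\pi]$ by

$$\Phi(0)=0,\qquad\Phi'(\delta)=2\sin(\delta/2)/\cos\psi .$$

Put $b=e^{j\delta}-1$ and $\tau=je^{j\delta}$. Using $\cos(\delta/2)=-\cos3\psi$, we find for $\delta\ne0$ that

$$\big|b/\Phi'-\tau/2\big|^2=\cos^2\psi-\cos\psi\cos\tfrac\delta2+\tfrac14=\big(2\cos^2\psi-\tfrac12\big)^2 .$$

Every rank-one orthogonal projector $\Pi'$ satisfies $|\Pi'\tau-\tau/2|=\frac12$. Since $\cos\psi\ge\frac12$, the triangle inequality gives

$$|b-\Phi'\Pi'\tau|^2\le4\Phi'^2\cos^4\psi=4|\Phi'|\,\Omega(|\delta|)\le4\sigma\delta\Phi'.\tag{14}$$

Consider the Lipschitz function

$$\mathcal W=\mathcal H+\sum_k|u_k^*|^2\big(\Phi(\delta_k)+\tfrac12(\rho_k-1)^2\big).$$

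For one converter, write $w=\tilde v_k/u_k^*$ and let $\Pi'$ be $\Pi_k$ in this frame. Off the cut,

$$\dot\delta=-\alpha\delta-\langle w,\Pi'\tau\rangle/\rho,\qquad|\dot\rho-\gamma\rho(1-\rho)|\le|w| .$$

We have $|\Phi'|\le4$ and $\rho\ge\frac78$. By (2), this converter's contribution to $\dot{\mathcal W}$, divided by $|u_k^*|^2$, is at most

$$-|w|^2+\langle w,b-\Phi'\Pi'\tau\rangle-\alpha\delta\Phi'+7|w||\rho-1|-\tfrac78\gamma(\rho-1)^2 .$$

Choose $\theta\in(\sigma/\alpha,1)$. By (14), the inner product is at most $\theta|w|^2+\sigma\delta\Phi'/\theta$. The contribution is then negative definite in $(w,\delta,\rho-1)$ whenever $\gamma(1-\theta)>14$.

Both $\Phi$ and $\delta\Phi'$ are comparable to $\delta^2$. Hence $\dot{\mathcal W}\le-c\mathcal W$ on $\mathcal D_\emptyset$ off the cut, for some $c>0$. This proves local exponential stability. It also proves convergence to $x^*$ for every solution that stays in $\mathcal D_\emptyset$ and avoids the cut at almost all times.

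*d) The case $S\ne\emptyset$.* Let $\mathcal T$ be the compact set of initial states having a solution that stays in $\mathcal D_S$ forever. By a), applied at integer times, it suffices to show that $\mathcal T$ is null. We use the usual invariant-cone and volume argument, in a form that does not need a differentiable flow.

Split the coordinates into three blocks:

1. $\xi_k=u_k/u_k^*$ for $k\in S$;
2. $v$, $i$ and the angles $\delta_k$ for $k\notin S$, with the flat metric on each circle;
3. $\rho_k$ for $k\notin S$.

For two solutions in $\mathcal D_S$, let $D_1,D_2,D_3$ be their squared distances in these blocks. There is a constant $\ell$, independent of $\gamma$, such that almost everywhere

$$
\begin{aligned}
\dot D_1&\ge\gamma D_1-\ell(D_1+D_2),\\
\dot D_2&\ge-\ell(D_1+D_2+D_3),\\
\dot D_3&\le-\gamma D_3+\ell(D_2+D_3).
\end{aligned}
$$

The first inequality uses (13) and the fact that the Jacobian of $(1-|\xi|)\xi$ is at least $\frac34I$ on $|\xi|\le\frac18$. The third uses $1-2\rho\le-\frac34$.

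For the second, let $x$ be the signed circular difference of two angles. Then $\delta-\delta'$ either equals $x$ or has the opposite sign, so $-\alpha x(\delta-\delta')\ge-\alpha x^2$. This bound again extends to Filippov values. At almost every time with $|x|=\pi$, the derivative of $x^2$ vanishes. All remaining terms are Lipschitz uniformly in $\gamma$.

If $\gamma\ge6\ell$, the quantity $D=D_3-D_1-D_2$ satisfies $\dot D\le-3\ell D$. Fix a value of block 3, and consider the solutions that start with this value and stay in $\mathcal D_S$. Any two of them satisfy $D_3\le D_1+D_2$ for all time.

For such a pair and $0\le s\le1/\gamma$, put

$$\mathcal E(s)=e^{-\gamma s}D_1(t+s)+D_2(t+s).$$

Then $\mathcal E'\ge-3\ell(D_1+D_2)\ge-9\ell\mathcal E$.

Let $\mathcal T_t$ be the set of values of blocks 1 and 2 taken by these solutions at time $t$, and let $k_0$ be the total real dimension of those blocks. The estimate shows that the backward map from $\mathcal T_{t+1/\gamma}$ onto $\mathcal T_t$ is well defined. It is $e^{9\ell/(2\gamma)}$-Lipschitz from the metric $(e^{-1}D_1+D_2)^{1/2}$ to the metric $(D_1+D_2)^{1/2}$.

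Block 1 has real dimension $2|S|$. Comparing $k_0$-dimensional Hausdorff measures therefore gives

$$\operatorname{vol}\mathcal T_t\le\exp\Big(\frac{9\ell k_0}{2\gamma}-|S|\Big)\operatorname{vol}\mathcal T_{t+1/\gamma}.$$

For $\gamma>5\ell k_0$ the factor is less than one, while the volumes are uniformly bounded. Iterating gives $\operatorname{vol}\mathcal T_0=0$. By Fubini's theorem, $\mathcal T$ is null. ∎
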